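# Weak, Lazy, and Outermost Almost-Sure Termination of Orthogonal Probabilistic Term Rewriting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In orthogonal term rewriting, fair outermost evaluation finds every normal form, and sharing only saves time. Both facts fail for probabilistic term rewrite systems (PTRSs). We show that for every orthogonal PTRS, plain term rewriting can approach the termination probability of lazy evaluation with sharing. No strategy does better if the only terms that get copied are normal forms or are never pattern-matched. Under this condition, weak almost-sure termination is decidable for finite orthogonal growing PTRSs. Without it, a single non-ground rule makes the problem undecidable.

We then consider outermost rewriting of probabilistic program schemes, which have one rule per function, no pattern matching, and unrestricted copying. We decide in polynomial space whether, almost surely, a given deterministic parity automaton accepts all infinite branches of the evaluation tree. This includes outermost almost-sure termination, and it extends qualitative model checking from recursive Markov chains and branching processes to a model that contains both.

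## 1 Introduction

A term rewrite system (TRS) may admit infinite evaluations and still compute a result for every input, provided that the right redexes are chosen. For orthogonal TRSs, it is well understood how to choose them: a term has a normal form iff fair outermost rewriting terminates on it [22]. For left-linear *growing* TRSs, which include ground systems and recursive program schemes, the existence of a normal form is even decidable [10,21].

For *probabilistic* TRSs (PTRSs) [1,2], the basic question is *almost-sure termination* (AST). Kassing, Frohn, and Giesl [11,12] compared AST under different strategies. In particular, they studied *weak* AST, which asks whether some strategy terminates with probability 1. They proved that weak AST coincides with AST under all strategies for non-overlapping, linear, non-erasing PTRSs. This result, like the abstract criteria of Faggian [9], covers situations where the strategy does not matter. We ask what happens when it does: which strategy should one use, and can one decide whether it succeeds?

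Our first answer concerns the best possible strategy. Once arguments are both copied and erased, innermost and outermost rewriting can both fail while lazy evaluation with sharing succeeds. Terms cannot share subterms. Nevertheless, for every orthogonal PTRS, term rewriting gets arbitrarily close to the termination probability of lazy evaluation (Thm. 4). This probability is optimal if only normal forms and terms that are never pattern-matched are copied (Thm. 8). Under this condition, the optimum is a computable algebraic number for finite orthogonal growing PTRSs, so weak AST is decidable (Cor. 11). The condition cannot be dropped (Thm. 12).

Our second answer concerns outermost rewriting, i.e., call-by-name. AST and $\omega$-regular properties are decidable for probabilistic pushdown automata and recursive Markov chains [6,7], which have a stack but do not fork. They are also decidable for branching processes [3,14], which fork but have no stack. Probabilistic program schemes do both, and each fork copies the entire stack.

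Copying is a known obstacle. AST is undecidable for probabilistic recursion schemes of order 2 [15], and the decidable fragments of [5,18] restrict copying so that the generating functions stay algebraic. The generating functions of program schemes are not algebraic in general. We show that for program schemes, outermost AST and almost-sure model checking against deterministic parity automata are nonetheless in PSPACE (Thm. 14).

Sect. 2 fixes notation. Sect. 3 relates weak and lazy AST, Sect. 4 studies the decidability of weak AST, and Sect. 5 treats outermost rewriting. Complete proofs are in App. A for Sect. 3 and 4, and in App. B for Sect. 5.

## 2 Preliminaries

We use the standard notions of term rewriting [24]. A TRS is *orthogonal* if it is left-linear and non-overlapping. We need two classical facts, which also hold for infinite TRSs [22,24]. Orthogonal TRSs are confluent. In an orthogonal non-erasing TRS, a term with a normal form has no infinite reduction.

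A PTRS $\mathcal S$ is a finite set of rules $\ell\to\{p_1:r_1,\dots,p_k:r_k\}$ over a finite signature. Here $\ell$ is not a variable, all variables of the $r_j$ occur in $\ell$, and the $p_j$ are positive rationals with sum 1. We write $\ell\to r$ for $\ell\to\{1:r\}$. If $s|_\pi=\ell\sigma$, then there is a step $s\to\{p_j:s[r_j\sigma]_\pi\}_j$. The *reducts* of $t$ are the terms reachable from $t$ in zero or more steps. Roots of left-hand sides are *defined symbols*, and the other symbols are *constructors*.

Orthogonality of a PTRS refers to its left-hand sides. It is *right-linear* or *non-erasing* if all the rules $\ell\to r_j$ are. We also use two further classes.

- $\mathcal S$ is *growing* if in each rule, all variables of the $r_j$ occur at depth 1 in $\ell$.
- $\mathcal S$ is a *program scheme* if each defined symbol $f$ has exactly one rule, with left-hand side $\hat f=f(x_1,\dots,x_n)$ for distinct variables $x_i$.

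Every program scheme is orthogonal and growing.

**Definition 1 (Variants of AST, cf. [11]).** A *rewrite sequence tree* (RST) for $t$ is a tree with root $(1:t)$ in which each inner node $(p:s)$ has the children $(p\cdot p_j:s_j)$ for some step $s\to\{p_j:s_j\}_j$. It is *fully evaluated* if all its leaves are normal forms. Let $|\mathfrak T|$ be the total probability of those leaves of $\mathfrak T$ that are normal forms, and let
$$\operatorname{opt}(t)=\sup\{|\mathfrak T| \mid \mathfrak T\text{ is an RST for }t\}.$$
The term $t$ is *weakly AST* (wAST) if $|\mathfrak T|=1$ for some RST for $t$. It is *innermost AST* (iAST) or *outermost AST* (oAST) if $|\mathfrak T|=1$ for all fully evaluated RSTs for $t$ that use only innermost or only outermost steps, respectively. A PTRS has one of these properties if all terms have it.

## 3 Relating Weak and Lazy AST

**Counterexample 2 (Innermost and Outermost Rewriting Both Fail).** Let $\mathcal S_1$ be the program scheme
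$$\mathsf g\to\{\tfrac35:\mathsf c(\mathsf d(\mathsf g),\mathsf d(\mathsf g)),\ \tfrac25:\bot\},\qquad \mathsf d(x)\to\mathsf c(\mathsf h(x),\mathsf h(x)),\qquad \mathsf h(x)\to\{\tfrac12:x,\ \tfrac12:\bot\}.$$
Innermost rewriting evaluates the argument of $\mathsf d$ exactly once, and outermost rewriting evaluates it once on average. In both cases, the calls of $\mathsf g$ form a branching process with mean $\frac65$. So $\mathsf g$ is neither iAST nor oAST.

Lazy evaluation would evaluate this argument at most once, and only with probability $\frac34$. The mean then drops to $\frac9{10}$. We will deduce that $\mathsf g$ is wAST.

### 3.1 Lazy Evaluation

For termination, the relevant effect of sharing is that all copies of a subterm make the same random choices. This is known as call-time choice [19], and it underlies the lazy evaluation of stochastic programs in [16]. We formalize it by naming random choices, as in [25], with labels in the style of Lévy [17].

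A *label* is a non-empty finite sequence of positions. For a term $r$ and a possibly empty sequence $a$, the labeled term $r^a$ has the label $a\cdot\pi$ on the function symbol at position $\pi$. Here $a\cdot\pi$ extends $a$ by one entry. Variables are not labeled. In particular, $t^\varepsilon$ has pairwise distinct labels of length 1.

**Definition 3 (Lazy AST).** A *seed* $\omega$ consists of independent *coins* $\omega(a,\rho)$, one for each label $a$ and each rule $\rho=\ell\to\{p_j:r_j\}_j$, where $\omega(a,\rho)=j$ has probability $p_j$. The ordinary TRS $\mathcal S_\omega$ has the rule $\ell'\to r^a_{\omega(a,\rho)}$ for each rule $\rho$ and each labeling $\ell'$ of $\ell$ with root label $a$.

For a labeled term $u$, let $W(u)$ be the event that $u$ has a normal form in $\mathcal S_\omega$. We set $\operatorname{lazy}(t)=\Pr(W(t^\varepsilon))$, and call $t$ *lazily AST* (lAST) if $\operatorname{lazy}(t)=1$. A PTRS is lAST if all terms are.

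If $\mathcal S$ is orthogonal, then so is $\mathcal S_\omega$, because two different labelings of the same left-hand side do not unify. Hence $W(u)$ is the event that fair outermost rewriting of $u$ terminates. By left-linearity, the redex positions of a labeled term depend neither on its labels nor on $\omega$.

### 3.2 From lAST to wAST

An RST tosses a new coin in each step, so it cannot follow an arbitrary $\mathcal S_\omega$-reduction. The remedy is to evaluate arguments speculatively before they are copied, and to give up at a fixed recursion depth.

For $n\in\mathbb N$, call a redex *frozen* if its root label is longer than $n$. Starting from $t^\varepsilon$, always contract the leftmost of the innermost unfrozen redexes, branch over all alternatives of its rule, and stop when no unfrozen redex remains. Erasing the labels gives an RST $\mathfrak T_n$ for $t$.

**Theorem 4 (From lAST to wAST).** *Let $\mathcal S$ be orthogonal and let $t$ be a term.*

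*(a) We have $\operatorname{lazy}(t)=\lim_{n\to\infty}|\mathfrak T_n|\le\operatorname{opt}(t)$. If $\mathcal S$ is lAST, then it is wAST.*

*(b) Every innermost RST $\mathfrak T$ for $t$ satisfies $|\mathfrak T|\le\operatorname{lazy}(t)$. Equality holds if $\mathcal S$ is non-erasing and $\mathfrak T$ is fully evaluated.*

*Proof Sketch.* For a fixed seed, rewriting unfrozen redexes is terminating and confluent. So an innermost strategy finds every normal form that is reachable within the depth bound. This is Lévy's argument for the completeness of inside-out reduction [17]. Innermost reductions never read a coin twice, so they have the distribution prescribed by an RST. ∎

**Example 5.** For $\mathcal S_1$, the number $q=\operatorname{lazy}(\mathsf g)$ satisfies $q=\frac25+\frac35(\frac14+\frac34q)^2$. The roots are $1$ and $\frac{35}{27}$, so $q=1$. It follows that $\mathcal S_1$ is lAST, and hence wAST.

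### 3.3 From wAST to lAST

In general, a strategy can profit from *not* sharing.

**Counterexample 6 (Orthogonality Does Not Give the Converse).** Let $\mathcal S_2$ have the rules
$$\mathsf g\to\mathsf d(\mathsf a),\quad \mathsf a\to\{\tfrac12:\mathsf T,\ \tfrac12:\mathsf F\},\quad \mathsf d(x)\to\mathsf e(x,x),\quad \mathsf e(\mathsf T,\mathsf T)\to\mathsf g,\quad \mathsf e(\mathsf F,\mathsf F)\to\mathsf g.$$
Shared copies of $\mathsf a$ always agree, so $\operatorname{lazy}(\mathsf g)=0$. If we copy $\mathsf a$ before evaluating it, then each round ends in a normal form with probability $\frac12$. So $\mathsf g$ is wAST.

Here, a copied term is later inspected by pattern matching. To exclude this, fix a many-sorted typing under which all rules are well sorted and preserve sorts. The typing with just one sort is allowed.

**Definition 7 (Quasi-Spareness).** A sort is *opaque* if no left-hand side has a non-variable proper subterm of that sort. A step with rule $\ell\to\{p_j:r_j\}_j$ and substitution $\sigma$ is *quasi-spare* if for every variable $x$ that occurs more than once in some $r_j$, the term $x\sigma$ is a normal form or has an opaque sort. A well-sorted term is *quasi-spare* if all steps from all its reducts are.

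All terms are quasi-spare if $\mathcal S$ is right-linear or a program scheme. More generally, all well-sorted terms are quasi-spare if the rules only copy variables of opaque sorts, which is a syntactic condition. Basic terms of spare PTRSs in the sense of [11] are also quasi-spare.

**Theorem 8 (From wAST to lAST).** *If $\mathcal S$ is orthogonal and $t$ is quasi-spare, then*
$$\operatorname{opt}(t)=\operatorname{lazy}(t),\qquad\text{and}\qquad t\text{ is wAST}\iff t\text{ is lAST}.$$

*Proof Sketch.* A rewrite step consists of a labeled step followed by a relabeling that makes the copies independent. The first part preserves the lazy termination probability on average. The second can only lower it, since every copy that is needed must now terminate separately. ∎

Combining Thm. 8 with Thm. 4(b) gives the following.

**Corollary 9 (From wAST to iAST).** *If $\mathcal S$ is orthogonal and non-erasing, then a quasi-spare term is wAST iff it is iAST.*

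For right-linear systems, the equivalence of wAST and iAST under these assumptions follows from [11]. Altogether, orthogonal PTRSs satisfy
$$\text{iAST}\implies\text{lAST}\implies\text{wAST}.$$
The first implication can be reversed for non-erasing systems, and the second if all terms are quasi-spare.

## 4 Deciding Weak AST

Thm. 8 removes the quantification over strategies. For growing systems, the remaining number can be computed.

**Theorem 10 (Computing the Lazy Termination Probability).** *Given an orthogonal growing PTRS and a term $t$, the number $\operatorname{lazy}(t)$ is algebraic and can be computed exactly.*

*Proof Sketch.* As in the tree automata of [10,21], we abstract a term by the patterns that it matches and by whether it is a normal form. Each function symbol then acts as a random map on a finite partial order. As the depth bound grows, these maps increase to a least fixed point that is definable in real arithmetic. ∎

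**Corollary 11 (Deciding wAST).** *For orthogonal growing PTRSs and quasi-spare terms $t$, the number $\operatorname{opt}(t)$ is algebraic and computable, and it is decidable whether $t$ is wAST. For program schemes and for right-linear orthogonal growing PTRSs, wAST of the whole system is decidable as well.*

Without quasi-spareness, the decision whether to share gives a strategy the full power of non-deterministic choice, although no rules overlap.

**Theorem 12 (One Copying Rule Makes wAST Undecidable).** *Consider orthogonal growing PTRSs whose only non-ground rule is $\mathsf d(x)\to\mathsf e(x,x)$. Given such a PTRS and a constant $\mathsf g$, no algorithm can distinguish the case that $\mathsf g$ is wAST from the case $\operatorname{opt}(\mathsf g)\le\frac12$.*

## 5 Deciding Outermost AST

Throughout this section, $\mathcal S$ is a program scheme.

### 5.1 Evaluation Trees

We use a letter $(c,i)$ for the $i$-th argument of a constructor $c$, and a letter $(f,j)$ for the $j$-th alternative of the rule $\hat f\to\{p_j:r_j\}_j$. Letters act partially on terms by
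$$c(t_1,\dots,t_n)/(c,i)=t_i,\qquad \hat f\sigma/(f,j)=r_j\sigma .$$
This action extends to words from left to right. The *weight* $p(w)$ of a word $w$ is the product of the probabilities $p_j$ of its letters $(f,j)$.

**Definition 13 (Evaluation Tree).** The *unfolding* $U(t)$ is the tree of all words $w$ for which $t/w$ is defined. A node $w$ is an *$f$-call* if the root of $t/w$ is the defined symbol $f$, and an *$x$-leaf* if $t/w$ is the variable $x$.

Every $f$-call tosses its own independent coin and keeps only one child, namely $(f,j)$ with probability $p_j$. Other nodes keep all their children. The nodes that remain connected to the root form the random *evaluation tree* $T(t)$.

Thus $w\in T(t)$ has probability $p(w)$. In a program scheme, only constructors occur above an outermost redex, so outermost steps neither copy nor erase other outermost redexes. An outermost reduction therefore visits the calls of $T(t)$ one by one, and it ends iff $T(t)$ is finite. Hence $t$ is oAST iff $T(t)$ is almost surely finite.

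Branching processes are the schemes whose defined symbols are constants. Recursive Markov chains correspond to schemes without branching constructors [15].

A *deterministic parity automaton* (DPA) has a natural number, its *priority*, on each transition. It accepts an infinite word if the largest priority seen infinitely often is even.

**Theorem 14 (Model Checking Outermost Rewriting).** *Given a program scheme, a term $t$, and a DPA $\mathcal A$, one can decide in PSPACE whether, with probability 1, $\mathcal A$ accepts all infinite branches of $T(t)$. In particular, oAST of a term and oAST of a program scheme are decidable in PSPACE.*

Since every $\omega$-regular language has a DPA, the problem is also decidable for LTL specifications. An example is almost-sure productivity, which requires infinitely many constructors on each infinite branch.

### 5.2 A Criterion for Recurrence

For recursive Markov chains, one writes down polynomial equations for the termination probabilities. Copying obstructs this approach. With the rule $\mathsf f(x)\to\{\frac12:x,\ \frac12:\mathsf f(\mathsf c(x,x))\}$, the number of copies of $x$ has the generating function $\sum_n2^{-n-1}y^{2^n}$, which is lacunary and not algebraic. *Expected* numbers of nodes do satisfy polynomial equations, but they do not determine termination.

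**Counterexample 15 (Expectations Do Not Suffice).** Consider the two schemes
$$\mathsf f(x)\to\{\tfrac23:\mathsf f(\mathsf f(x)),\ \tfrac13:x\}\qquad\text{and}\qquad \mathsf f(x)\to\{\tfrac23:\mathsf f(\mathsf f(x)),\ \tfrac16:\mathsf c(x,x),\ \tfrac16:\bot\}.$$
For each $n$, they have the same expected number of calls with exactly $n$ calls above them. The first is a random walk with upward drift and is not oAST. The second is dominated by a critical branching process and is oAST.

It turns out that only one bit of information is missing from the expectations.

**Definition 16 (Loop Set).** A *loop set* for $f$ is a set $\Lambda$ of $f$-calls of $U(\hat f)$ that contains $\varepsilon$ and is closed under concatenation.

- A *$\Lambda$-branch* is a branch with infinitely many prefixes in $\Lambda$. We call $\Lambda$ *recurrent* if $T(\hat f)$ has a $\Lambda$-branch with positive probability.
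- Two words *fork* if they have the forms $v(c,i)v'$ and $v(c,i')v''$ for a constructor $c$ and $i\ne i'$. We call $\Lambda$ *forking* if two of its words fork.
- The *level* of $w\in\Lambda$ is the number of its proper prefixes in $\Lambda$. Let $m_n\in[0,\infty]$ be the total weight of the words of level $n$, and let $G(z)=\sum_nm_nz^n$.

**Theorem 17 (From Expectations to Recurrence).** *Let $\Lambda$ be a loop set for $f$.*

*(a) If $\Lambda$ is not forking, then it is recurrent iff $\inf_{0<z<1}(1-z)G(z)>0$.*

*(b) If $\Lambda$ is forking, then it is recurrent iff $(1-z)G(z)>1$ for some $0<z<1$.*

*(c) If $\Lambda$ is recurrent and $u\in\Lambda$, then with positive probability, some branch of $T(\hat f)$ has the prefix $wu$ for infinitely many $w\in\Lambda$.*

*Proof Sketch.* Without forks, $m_n$ is the probability of reaching level $n$. With forks, a zero-one law shows that a tree with one $\Lambda$-branch almost surely has infinitely many, so recurrence forces $m_n\to\infty$. Conversely, if some $m_n>1$, we find a supercritical Galton–Watson process by ignoring the arguments of $f$ every $n$ levels. ∎

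Embedding such a process is a standard way to prove survival of branching random walks [26], and counting loops is used to disprove AST of PTRSs in [13]. Thm. 17 shows that for forking loop sets this method is complete. Non-forking loop sets play the role of the linear components in [14].

To prove Thm. 14, we reduce the existence of a rejected branch to the recurrence of polynomially many loop sets. For each of them, $G(z)$ is a component of the least solution of a polynomial system.

**Example 18.** Let $0<p<1$ and $\mathsf f(x)\to\{p:\mathsf f(\mathsf f(x)),\ 1-p:\mathsf c(x,x)\}$. The set of all $\mathsf f$-calls is a forking loop set, and the system from App. B simplifies to
$$y=z\,(p\,y^2+2(1-p)),\qquad G=1+z\,p\,(1+y)\,G .$$
By Thm. 17(b), the scheme is oAST iff the least solution satisfies $p(1+y)\le1$ for all $z<1$. This holds iff $p\le(2-\sqrt2)/4$. In contrast, the scheme is iAST iff $p\le\frac12$.

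## 6 Conclusion

For orthogonal PTRSs and quasi-spare terms, lazy evaluation determines the best termination probability that rewrite strategies can approach. This makes weak AST decidable for such terms in growing systems, while one rule that copies an inspected value makes it undecidable. For program schemes, outermost AST and almost-sure $\omega$-regular properties of all branches are decidable despite unrestricted copying.

We have not determined the complexity of weak AST, and we have not treated expected runtimes. It also remains to find out how much pattern matching can be added to Thm. 14.

## Appendix

## A Proofs for Weak and Lazy AST

Let $\mathcal S$ be orthogonal. Labels are compared by the prefix order, which includes equality. A position of a labeled term is *open* if the subterm there is not a normal form. A labeled term is *fresh* if the labels at any two distinct open positions are incomparable.

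**Lemma 19 (Fresh Labelings).** *The $\mathcal S_\omega$-reductions of a labeled term $u$ depend only on the coins whose label extends the label of an open position of $u$. If $u$ is a fresh labeling of $t$, then $\Pr(W(u))=\operatorname{lazy}(t)$.*

*Proof.* A step reads a coin for the label $a$ of an open position. After the step, each open position either has a new label $a\cdot\pi$ or descends from an open position with the same label. The first claim follows by induction.

Now let $u$ be fresh. Let $a_\pi$ and $b_\pi$ be the labels of $u$ and $t^\varepsilon$ at an open position $\pi$. By freshness, $a_\pi c\mapsto b_\pi c$, for arbitrary sequences $c$, is a well-defined bijection between the labels that can be read from $u$ and from $t^\varepsilon$. Renaming the coins along it preserves their joint distribution. It also turns reductions of $u$ into reductions of $t^\varepsilon$ with the same unlabeled terms, and vice versa. ∎

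In the next lemma we allow $n=\infty$, in which case no redex is frozen.

**Lemma 20 (Innermost Steps Read New Coins).** *Let $\mathfrak T$ be an RST for $t$, labeled by starting from $t^\varepsilon$. Suppose that each step contracts an unfrozen redex with no unfrozen redex strictly below it. Let a random seed select a path in $\mathfrak T$ by following its coins. Then each node $(p:s)$ lies on this path with probability $p$.*

*Proof.* It suffices to show that no label is contracted twice on a path. Call a position *active* if it is at or above an unfrozen redex. We claim that the labels at active positions are pairwise incomparable, and that none is a prefix of a previously contracted label.

This holds for $t^\varepsilon$. Consider a step at a redex with label $a$. Its arguments contain no active position. So afterwards, each active position is an old active position other than the redex, or has a new label $a\cdot\pi$. The new labels are pairwise incomparable, and they inherit both properties from $a$. Neither they nor the other old active labels are prefixes of $a$. ∎

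**Lemma 21 (Restarting).** *If $\operatorname{opt}(s)=1$ for all reducts $s$ of $t$, then $t$ is wAST.*

*Proof.* By truncation, each reduct has a finite RST $\mathfrak T$ with $|\mathfrak T|\ge\frac12$. Start with the one for $t$ and repeatedly attach these trees at all leaves that are not normal forms. After $k$ rounds, such leaves have total probability at most $2^{-k}$. ∎

**Proof of Thm. 4.** (a) Let $\mathcal S^n_\omega$ consist of the rules of $\mathcal S_\omega$ whose root label has length at most $n$. It is orthogonal and thus confluent.

Define a precedence on labeled symbols by $f^a>g^b$ iff $|a|\le n$ and $|a|<|b|$. It is well founded, and in each rule of $\mathcal S^n_\omega$, the root of the left-hand side exceeds all symbols on the right. So $\mathcal S^n_\omega$ terminates by the recursive path order. Let $N_n(\omega)$ be the unique $\mathcal S^n_\omega$-normal form of $t^\varepsilon$.

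A finite reduction uses labels of bounded length. Hence $W(t^\varepsilon)$ is the increasing union of the events "$N_n$ is an $\mathcal S_\omega$-normal form". The path that $\omega$ selects in $\mathfrak T_n$ ends in $N_n(\omega)$. By Lemma 20,
$$\operatorname{lazy}(t)=\lim_{n\to\infty}\Pr(N_n\text{ is an }\mathcal S_\omega\text{-normal form})=\lim_{n\to\infty}|\mathfrak T_n|. \tag{1}$$
The claim about wAST follows from Lemma 21.

(b) By Lemma 20 with $n=\infty$, $|\mathfrak T|$ is the probability that the selected path ends in a normal form. This path is an $\mathcal S_\omega$-reduction of $t^\varepsilon$, so $|\mathfrak T|\le\operatorname{lazy}(t)$. If $\mathcal S$ is non-erasing, then so is $\mathcal S_\omega$, and on $W(t^\varepsilon)$ every reduction of $t^\varepsilon$ is finite. This gives equality for fully evaluated $\mathfrak T$. ∎

**Lemma 22 (Opaque Subterms).** *Let $C$ be a well-sorted labeled term, and let $\tau$ replace variables $y_1,\dots,y_m$ of opaque sorts by labeled terms of the same sorts. Then $C\tau$ has an $\mathcal S_\omega$-normal form iff $C$ has a normal form $N$ and $y_i\tau$ has a normal form for each $y_i$ occurring in $N$.*

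*Proof.* Suppose that terms of opaque sorts are plugged into a well-sorted term $D$ at variable positions. The pattern of a redex cannot cross from $D$ into a plugged term, since its left-hand side would then have a non-variable proper subterm of opaque sort. By left-linearity, a pattern that lies within $D$ is a redex of $D$.

Hence every reduct of $C\tau$ arises from a reduct $D$ of $C$ by replacing each occurrence of each $y_i$ by some reduct of $y_i\tau$. Conversely, all these terms are reducts of $C\tau$. Such a term is a normal form iff $D$ and all plugged terms are. ∎

**Proof of Thm. 8.** Let $s$ be a reduct of $t$, and let $s\to\{p_j:s_j\}_j$ be a step with the rule $\rho=\ell\to\{p_j:r_j\}_j$. Let $a$ be the label of its redex in $s^\varepsilon$, and let $u_j$ be the labeled result of the $j$-th alternative.

By confluence, $W(s^\varepsilon)$ and $W(u_j)$ coincide on the event $\omega(a,\rho)=j$. No label of $u_j$ is a prefix of $a$, so $W(u_j)$ is independent of this coin by Lemma 19. Therefore
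$$\operatorname{lazy}(s)=\sum\nolimits_jp_j\Pr(W(u_j)). \tag{2}$$

Fix $j$. Consider the variables that occur more than once in $r_j$ and are not instantiated by normal forms. Their labeled instances $v_1,\dots,v_m$ have opaque sorts. Let $C$ result from $u_j$ by replacing all copies of the $v_i$ with pairwise distinct new variables. Labels from different terms among $C,v_1,\dots,v_m$ have different first entries, so these terms read disjoint sets of coins.

Let $q_i=\Pr(W(v_i))$. On $W(C)$, let $k_i$ be the number of distinct new variables that stand for $v_i$ and occur in the normal form of $C$. With $0^0=1$, Lemma 22 gives
$$\Pr(W(u_j))=\mathbb E\Big[\mathbf 1_{W(C)}\prod\nolimits_iq_i^{\min(1,k_i)}\Big]. \tag{3}$$
Now relabel all copies of the $v_i$ with pairwise distinct new labels of length 1, different from $a$. The result is a fresh labeling of $s_j$, since repeated labels remain only inside normal forms. The copies now read disjoint sets of coins, so Lemmas 19 and 22 give
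$$\operatorname{lazy}(s_j)=\mathbb E\Big[\mathbf 1_{W(C)}\prod\nolimits_iq_i^{k_i}\Big]. \tag{4}$$

From (2)–(4) we obtain $\operatorname{lazy}(s)\ge\sum_jp_j\operatorname{lazy}(s_j)$. Since $\operatorname{lazy}$ is 1 on normal forms, induction yields $|\mathfrak T|\le\operatorname{lazy}(t)$ for all finite RSTs for $t$. By truncation, this extends to all RSTs. With Thm. 4(a), we get $\operatorname{opt}(t)=\operatorname{lazy}(t)$. In particular, if $t$ is wAST, then it is lAST.

If the value in (3) is 1, then almost surely $W(C)$ holds and $q_i=1$ whenever $k_i>0$. So the value in (4) is 1 as well. By (2), $\operatorname{lazy}(t)=1$ thus implies $\operatorname{lazy}(s)=1$ for all reducts $s$ of $t$. Then $t$ is wAST by Thm. 4(a) and Lemma 21. ∎

**Proof of Thm. 10.**

*1. Profiles.* The *profile* of a term $s$ is the pair $(A,b)$. Here $A$ is the set of non-variable proper subterms of left-hand sides that match $s$, and $b$ is 1 if $s$ is an $\mathcal S$-normal form and 0 otherwise. Labels are ignored.

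By left-linearity, the symbol $f$ and the tuple $\beta$ of profiles of $s_1,\dots,s_k$ determine the profile $\bar f(\beta)$ of $f(s_1,\dots,s_k)$. They also determine which rule, if any, applies at the root. The finite set $L$ of all profiles of terms is computed by closing the profile $(\emptyset,1)$ of variables under the maps $\bar f$.

Let $(A,b)\le(A',b')$ if the two pairs are equal, or if $b=0$ and $A\subseteq A'$. This partial order has three properties.

- (i) Each $\bar f$ is monotone. This is clear for the first component. If $\bar f(\beta)$ has $b=1$, then so do all entries of $\beta$, and $\beta$ is maximal.
- (ii) If a rule applies to $f$ and $\beta$, then the same rule applies to $f$ and every $\beta'\ge\beta$.
- (iii) If a rule applies, then $\bar f(\beta)=(\emptyset,0)$ is the least element, since $\mathcal S$ is non-overlapping.

*2. Kernels.* A *kernel* $K$ assigns a probability distribution $K_f(\beta)$ on $L$ to each symbol $f$ and each tuple $\beta$. For an assignment $\gamma$ of profiles to variables, define the distribution $[r]_K^\gamma$ as follows. For a variable $x$, it is the point mass at $\gamma(x)$. Otherwise,
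$$[f(t_1,\dots,t_k)]_K^\gamma=\sum_{\beta\in L^k}\Big(\prod_i[t_i]_K^\gamma(\beta_i)\Big)K_f(\beta).$$
Let $K^0_f(\beta)$ be the point mass at $\bar f(\beta)$. If no rule applies to $f$ and $\beta$, let $\Phi(K)_f(\beta)=K^0_f(\beta)$. If the rule $f(\ell_1,\dots,\ell_k)\to\{p_j:r_j\}_j$ applies, let
$$\Phi(K)_f(\beta)=\sum\nolimits_jp_j\,[r_j]_K^\gamma,\qquad\text{where }\gamma(x)=\beta_i\text{ if }\ell_i=x.$$
Since $\mathcal S$ is growing, $\gamma$ is defined on all variables of the $r_j$. Put $K^{m+1}=\Phi(K^m)$.

Fix $\mathcal S^n_\omega$-normal forms $s_1,\dots,s_k$ with profiles $\beta$, and a label $a$ of length $n+1-m$, where $0\le m\le n$. We claim that the $\mathcal S^n_\omega$-normal form of $f^a(s_1,\dots,s_k)$ depends only on coins whose label extends $a$, and that its profile has the distribution $K^m_f(\beta)$.

We use induction on $m$. If $m=0$ or no rule applies, then the term is already an $\mathcal S^n_\omega$-normal form. Otherwise, the coin at $a$ selects some $r_j^a$, whose variables are instantiated by some of the fixed $s_i$. We normalize this term bottom-up. Its new symbols have incomparable labels of length $|a|+1$, so by the induction hypothesis they act independently, each according to $K^{m-1}$. This proves the claim.

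The same bottom-up argument shows that the profile of $N_n$ has the distribution $[t]_{K^n}$, where all variables are assigned $(\emptyset,1)$.

*3. The limit.* Order distributions by $\mu\le\nu$ iff $\mu(V)\le\nu(V)$ for all upward closed $V\subseteq L$, and order kernels pointwise. Call a kernel *monotone* if $\beta\le\beta'$ implies $K_f(\beta)\le K_f(\beta')$.

For monotone kernels $K\le K'$ and for $\gamma\le\gamma'$, we have $[r]_K^\gamma\le[r]_{K'}^{\gamma'}$. This follows by induction on $r$, because the expectation of a monotone function of independent coordinates does not decrease when the distribution of one coordinate increases.

By (i), $K^0$ is monotone. By (iii), $K^0\le\Phi(K)$ for all $K$. Moreover, $\Phi$ preserves the order between monotone kernels. To see that it also preserves monotonicity, let $\beta\le\beta'$. If a rule applies to $\beta$, use (ii) and the previous paragraph. If none applies, then
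$$\Phi(K)_f(\beta)=K^0_f(\beta)\le K^0_f(\beta')\le\Phi(K)_f(\beta').$$

So the $K^m$ increase, and they converge to a monotone kernel $K^\infty$. By continuity, $K^\infty$ is a fixed point of $\Phi$. Every monotone fixed point lies above $K^0$, hence above all $K^m$ and above $K^\infty$.

Thus $K^\infty$ is the least monotone fixed point of the polynomial map $\Phi$. This property is expressible in the first-order theory of the reals, with rational coefficients. By (1), $\operatorname{lazy}(t)$ is the mass that $[t]_{K^\infty}$ gives to profiles with $b=1$. Quantifier elimination computes it as an algebraic number. ∎

**Proof of Cor. 11.** The first claim follows from Thm. 8 and 10. For the second, all terms are quasi-spare, so $\mathcal S$ is wAST iff it is lAST. This holds iff $K^\infty_f(\beta)$ is concentrated on profiles of normal forms whenever all entries of $\beta$ are such profiles. Necessity follows by applying $f$ to normal forms with the profiles $\beta$, and sufficiency follows by induction on terms. There are finitely many cases to check. ∎

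**Proof of Thm. 12.** We use the following theorem [4,20]. No algorithm can distinguish, for a given probabilistic finite automaton with rational probabilities, the case that some word is accepted with probability at least $\frac23$ from the case that all words are accepted with probability at most $\frac13$.

We first implement a free choice. Let $b,b'$ range over $\{\mathsf T,\mathsf F\}$ with $b\ne b'$, and take the rules
$$\begin{gathered}
\mathsf a\to\{\tfrac12:\mathsf T,\ \tfrac12:\mathsf F\},\qquad \mathsf d(x)\to\mathsf e(x,x),\qquad \mathsf e(b,b)\to\mathsf T,\qquad \mathsf e(b,b')\to\mathsf F,\\
\mathsf{amb}\to\mathsf{pick}(\mathsf d(\mathsf a),\mathsf d(\mathsf a)),\qquad \mathsf{pick}(b,b')\to b,\qquad \mathsf{pick}(b,b)\to\mathsf{amb}.
\end{gathered}$$
If we evaluate $\mathsf a$ first, then $\mathsf d(\mathsf a)$ yields $\mathsf T$. If we copy first, it yields a fair Boolean. Using the first method on the left argument of $\mathsf{pick}$ and the second on the right, we rewrite $\mathsf{amb}$ to $\mathsf T$ almost surely. Swapping the methods gives $\mathsf F$ almost surely.

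The rest follows the idea of the reduction for recursive Markov decision processes in [8]. Let the automaton have the alphabet $\Gamma$, the initial state $q_0$, and the transition matrices $M_\lambda$ for $\lambda\in\Gamma$. Its states become constants. Fix a surjection $\kappa:\{\mathsf T,\mathsf F\}^k\to\Gamma\cup\{\mathrm{stop}\}$ and add the following ground rules, omitting alternatives of probability 0:
$$\begin{aligned}
\mathsf{gen}&\to\mathsf{sel}(\mathsf{amb},\dots,\mathsf{amb}), & \mathsf g&\to\mathsf{test}(\mathsf{gen}),\\
\mathsf{sel}(\vec b)&\to\mathsf{step}_\lambda(\mathsf{gen})\quad\text{if }\kappa(\vec b)=\lambda\in\Gamma, & \mathsf{test}(q)&\to\bot\quad\text{if }q\text{ is accepting},\\
\mathsf{sel}(\vec b)&\to q_0\quad\text{if }\kappa(\vec b)=\mathrm{stop}, & \mathsf{test}(q)&\to\mathsf{again}(\mathsf g)\quad\text{otherwise},\\
\mathsf{step}_\lambda(q)&\to\{M_\lambda(q,q'):q'\}_{q'}, & \mathsf{again}(\bot)&\to\mathsf g .
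\end{aligned}$$
The resulting PTRS is orthogonal and growing.

Every reduction of $\mathsf g$ proceeds in rounds. A round starts in $\mathsf{again}^{h-1}(\mathsf g)$ for some $h\ge1$, and first builds a stack of $\mathsf{step}$ symbols. None of them can be reduced before $q_0$ appears. From then on there is exactly one redex at a time, and the automaton runs on the chosen word. Acceptance decreases $h$ by one, and rejection increases it by one. The only reachable normal form is $\bot$, which corresponds to $h=0$.

If some word is accepted with probability at least $\frac23$, then choosing it in every round gives a random walk with downward drift. So $\mathsf g$ is wAST. If all words are accepted with probability at most $\frac13$, then $2^{-h}$ is a supermartingale under every strategy. It starts at $\frac12$ and equals 1 on termination, so $\operatorname{opt}(\mathsf g)\le\frac12$. ∎

## B Proofs for Outermost Rewriting

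Let $\mathcal S$ be a program scheme. The events below that assert the existence of branches are analytic sets, so they are measurable in the completed probability space.

By induction on words, $(s\sigma)/w=(s/w)\sigma$ for all $w\in U(s)$. Hence:

> (Sub) $U(s\sigma)$ results from $U(s)$ by attaching $U(x\sigma)$ at every $x$-leaf.

In particular, if $w$ is an $f$-call of $U(t)$, then $w\,U(\hat f)\subseteq U(t)$. The coins at the calls of this copy of $U(\hat f)$ define a tree $T_w$ that is distributed like $T(\hat f)$. If $w\in T(t)$, then $w\,T_w\subseteq T(t)$.

**Proof of Thm. 17.** Let $T=T(\hat f)$, and let $Z_n$ be the number of words of $\Lambda$ of level $n$ in $T$. Then $\mathbb E Z_n=m_n$. Note that $(1-z)G(z)=\sum_n(1-z)z^nm_n$ is a weighted average of the $m_n$. Let $E_k$ be the event that $T$ has at least $k$ different $\Lambda$-branches. We start with two observations.

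*1. If $N\subseteq\Lambda$ is a prefix antichain of total weight greater than 1, then with positive probability $T$ has a branch in $N^\omega$.*

We may assume that $N$ is finite. For $w\in N^*\cap T$, the set of $u\in N$ with $wu\in T$ is determined by the coins at the nodes $wv$, where $v$ is a proper prefix of a word in $N$. Since $N$ is a prefix code, these sets of nodes are disjoint for distinct $w\in N^*$. So the sets $N^k\cap T$ are the generations of a Galton–Watson process with mean $\sum_{u\in N}p(u)>1$. It survives with positive probability, and then König's lemma gives the branch.

*2. Let $\mathcal F_i$ be generated by the coins at nodes of length less than $i$. Let $E$ be an event and let $\eta>0$. Suppose that for all large $i$, we have $\Pr(E\mid\mathcal F_i)\ge\eta$ whenever $T$ contains a word of $\Lambda$ of length $i$. Then $E$ holds almost surely on $E_1$.*

Indeed, on $E_1$ the inequality holds for infinitely many $i$. By Lévy's zero-one law, $\Pr(E\mid\mathcal F_i)\to\mathbf 1_E$ almost surely.

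*3. The non-forking case.* Two incomparable nodes of $T$ must fork, since each call keeps only one child. So $\Lambda\cap T$ is a chain, and $1=Z_0\ge Z_1\ge\cdots$. Hence $m_n=\Pr(Z_n=1)$ decreases to $\Pr(E_1)$. The average $(1-z)G(z)$ is at least this limit and tends to it as $z\uparrow1$. This proves (a).

For (c), fix $i_0$ and let $E$ be the event that $wu\in T$ for some $w\in\Lambda$ with $|w|\ge i_0$. Observation 2 applies with $\eta=p(u)$. So almost surely on $E_1$, we have $wu\in T$ for infinitely many $w\in\Lambda$. These words belong to the chain $\Lambda\cap T$, so they lie on one branch.

*4. The forking case.* Suppose that $(1-z)G(z)>1$ for some $z$. Then $m_n>1$ for some $n$. The words of level $n$ form an antichain, so $\Lambda$ is recurrent by Observation 1.

Conversely, let $\Pr(E_1)>0$, and let $v,v'\in\Lambda$ fork. Then both lie in $T$ with positive probability. This event and the trees $T_v$ and $T_{v'}$ are independent. Since $\Lambda$ is closed under concatenation, prefixing a $\Lambda$-branch with a word of $\Lambda$ gives a $\Lambda$-branch. Thus
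$$\Pr(E_{2k})\ge\Pr(v,v'\in T)\cdot\Pr(E_k)^2,$$
and $\Pr(E_k)>0$ for all $k$.

If $w\in\Lambda\cap T$ has length $i$, then $T_w$ is independent of $\mathcal F_i$. So Observation 2 applies to $E_k$ with $\eta=\Pr(E_k)$. Hence, almost surely on $E_1$, the tree $T$ has infinitely many $\Lambda$-branches. Any $k$ of them pass through $k$ distinct words of level $n$ for all large $n$. So $Z_n\to\infty$ with positive probability, and Fatou's lemma gives $m_n\to\infty$. Therefore $(1-z)G(z)\to\infty$ as $z\uparrow1$, which proves (b).

For (c), choose $n$ with $p(u)\,m_n>1$, and apply Observation 1 to the antichain $\{uw\mid w\in\Lambda\text{ has level }n\}$. ∎

Now fix a DPA $\mathcal A$. For a defined symbol $f$, a state $\bar q$, and a priority $d$, let $\Lambda_{f,\bar q,d}$ be the set of $f$-calls $w$ of $U(\hat f)$ such that $\mathcal A$, reading $w$ from $\bar q$, returns to $\bar q$ and sees only priorities at most $d$. By (Sub), this is a loop set.

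**Lemma 23 (From Rejected Branches to Loop Sets).** *$T(t)$ has a rejected infinite branch with positive probability iff there are $f$, $\bar q$, and an odd $d$ such that:*

1. *some $f$-call of $U(t)$ leads $\mathcal A$ from its initial state to $\bar q$;*
2. *on some $u\in\Lambda_{f,\bar q,d}$, the run from $\bar q$ sees the priority $d$;*
3. *$\Lambda_{f,\bar q,d}$ is recurrent.*

*Proof.* "$\Leftarrow$": Let $w_0$ be the call from condition 1. By Thm. 17(c), with positive probability $w_0\in T(t)$ and $T_{w_0}$ has a branch $\xi$ with the prefix $wu$ for infinitely many $w\in\Lambda_{f,\bar q,d}$. The run on $\xi$ from $\bar q$ sees $d$ infinitely often and nothing larger. So $w_0\xi$ is rejected.

"$\Rightarrow$": We use calls that never return, as in pushdown model checking [6,7]. An $f$-call $w$ on an infinite branch $w\xi$ is *pending* if $\xi$ is a branch of $U(\hat f)$.

Every infinite branch of any $U(s)$ has a pending call, by induction on $s$. If the root of $s$ is a constructor, then the branch enters an argument. If $s=f(s_1,\dots,s_n)$, then by (Sub) the branch either stays in $U(\hat f)$ or enters a copy of some $U(s_i)$. Applying this to suffixes shows that every infinite branch has infinitely many pending calls.

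Consider a rejected branch of $T(t)$, and let $d$ be the largest priority that it sees infinitely often. For some $f$ and $\bar q$, infinitely many of its pending calls are $f$-calls reached in state $\bar q$. Take such a call $w$ after the last priority greater than $d$. The rest of the branch is a $\Lambda_{f,\bar q,d}$-branch of $T_w$, and conditions 1 and 2 hold.

There are only countably many choices of $w,f,\bar q,d$. So if condition 3 failed whenever conditions 1 and 2 hold, then almost surely there would be no rejected branch. ∎

It remains to describe $G$ for $\Lambda_{f,\bar q,d}$. Fix $0<z<1$. For a term $r$ and a state $q$, consider the words $w\in U(r)$ on which the run from $q$ sees only priorities at most $d$. Such a word has

- *kind* $\star$ if it is an $f$-call and the run ends in $\bar q$;
- *kind* $(x,q')$ if it is an $x$-leaf and the run ends in $q'$.

Let $\#w$ be the number of proper prefixes of $w$ of kind $\star$. Define
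$$X_{r,q,\alpha}=\sum_{w\text{ of kind }\alpha}p(w)\,z^{\#w},\qquad Y_{g,q,\alpha}=X_{\hat g,q,\alpha}\quad\text{for defined }g.$$
Then $G(z)=Y_{f,\bar q,\star}$.

Below, $r$ ranges over the subterms of right-hand sides, $[\cdot]$ is the 0/1 value of a condition, and $0\cdot\infty=0$. We write $\delta$ for the transition function of $\mathcal A$. A summand that uses $\delta$ is omitted if that transition has a priority greater than $d$.

**Lemma 24 (Equations for Expectations).** *These values form the least solution in $[0,\infty]$ of the system*
$$\begin{aligned}
X_{x,q,\alpha}&=[\alpha=(x,q)],\\
X_{c(t_1,\dots,t_n),q,\alpha}&=\sum\nolimits_iX_{t_i,\delta(q,(c,i)),\alpha},\\
X_{g(t_1,\dots,t_n),q,\alpha}&=[\alpha=\star]\,Y_{g,q,\star}+\sum\nolimits_{i,q'}Y_{g,q,(x_i,q')}\,X_{t_i,q',\alpha},\\
Y_{g,q,\alpha}&=\iota\,[\alpha=\star]+z^{\iota}\sum\nolimits_jp_j\,X_{r_j,\delta(q,(g,j)),\alpha},
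\end{aligned}$$
*where $c$ is a constructor, $\hat g\to\{p_j:r_j\}_j$ is a rule, and $\iota=[(g,q)=(f,\bar q)]$.*

*Proof.* The first equation is immediate, and the second and fourth split off the first letter of a word. For the third, use (Sub). A node of $U(g(t_1,\dots,t_n))$ is either a non-variable node of $U(\hat g)$, or it factors uniquely as $ww'$ with an $x_i$-leaf $w$ of $U(\hat g)$ and $w'\in U(t_i)$. In the latter case, the weights multiply and the counts $\#$ add.

For leastness, take any solution. Let $X^{(k)}$ and $Y^{(k)}$ be the sums restricted to words of length less than $k$. We show by induction on $k$ that they are bounded by this solution. They vanish for $k=0$. The bound on $Y^{(k+1)}$ follows from the bound on $X^{(k)}$ by the fourth equation. The bound on $X^{(k+1)}$ then follows by induction on the term, since the restricted sums satisfy the first three equations with "$\le$". Now let $k\to\infty$. ∎

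**Proof of Thm. 14.** We check the conditions of Lemma 23 for each of the polynomially many triples $(f,\bar q,d)$.

Interpreted over the Booleans, the equations of Lemma 24 compute in polynomial time which kinds occur for $r$ and $q$. This decides condition 1, if we drop the bound $d$ and include the subterms of $t$. It decides condition 2, if we add one bit that records whether $d$ has been seen.

To test whether $\Lambda_{f,\bar q,d}$ is forking, we compute for all $r,q,\alpha,\alpha'$ whether a word of kind $\alpha$ forks with a word of kind $\alpha'$. This never holds for a variable. In the other cases we distinguish where the fork occurs, updating states as in Lemma 24.

- For $c(t_1,\dots,t_n)$, it occurs within one argument, or $\alpha$ and $\alpha'$ occur in different arguments.
- For $\hat g$, it occurs within one alternative $r_j$.
- For $g(t_1,\dots,t_n)$, it occurs within an attached copy of some $U(t_i)$, or within $U(\hat g)$. In the latter case, $U(\hat g)$ has two words that fork. Each of them either has the required kind $\star$, or has a kind $(x_i,q')$ such that the required kind occurs for $t_i$ and $q'$.

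By the induction used in Lemma 24, the desired relation is the least one closed under these rules. So it is computable in polynomial time.

By Lemma 24, $G(z)\le y$ holds iff the system has a solution in $[0,\infty]$ with $Y_{f,\bar q,\star}\le y$. Encode $\infty$ by $-1$, and introduce an auxiliary variable and a case distinction for each binary sum and product. This gives an existential formula of polynomial size over the reals, with the free variables $y$ and $z$. By Thm. 17, the loop set is *not* recurrent iff
$$\begin{aligned}
&\forall\epsilon>0\ \exists z\in(0,1):\ G(z)\le\frac{\epsilon}{1-z} &&\text{in the non-forking case,}\\
&\forall z\in(0,1):\ G(z)\le\frac1{1-z} &&\text{in the forking case.}
\end{aligned}$$
Both are $\forall\exists$-sentences. The first-order theory of the reals with a fixed number of quantifier alternations is decidable in PSPACE [23]. This proves the first claim.

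For oAST of $t$, take the one-state DPA that rejects all infinite words. By König's lemma, $T(t)$ is finite iff it has no infinite branch. Finally, by (Sub) and induction on terms, $\mathcal S$ is oAST iff $\hat f$ is oAST for every defined symbol $f$. ∎
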